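# Twice the Data Lets Separable Snapping Match the Permutation Invariant Oracle up to a Constant under Metric Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a distribution whose probability values are known but whose labels are not. The best estimator, the permutation invariant oracle, decodes all symbols jointly. We compare it with separable rules, which decode each symbol from its own data. For independent observations from arbitrary known laws and any metric loss, a separable rule with sample size $2n$ has at most 10 times the risk of the oracle with sample size $n$. There is no additive error, and the factor 2 cannot be lowered.

We then consider Poisson sampling and $L_1$ loss, for any table of word and context probabilities known up to relabeling of the words. If the oracle is consistent with $n$ samples, a separable rule is consistent with $(1+\delta)n$ samples for every fixed $\delta>0$. Without contexts, we give a formula for the oracle risk of every distribution at every sample size, up to universal constants. We also find the rate for Zipfian words with decay $s>2$, a polynomially large alphabet and random profiles over a fixed number of contexts.

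## 1 INTRODUCTION

In many large alphabet problems the shape of a distribution is better known than its labels. Word frequencies follow Zipf's law, but the law does not say which word has which rank. Jacobs et al. (2025) showed that knowing the shape can be very valuable. Their Sort and Snap estimator gives the $j$th largest Zipfian probability to the symbol with the $j$th largest count. On small alphabets its $L_1$ error is exponentially smaller than that of the empirical proportions.

They asked how far snapping extends beyond Zipfian laws, and proposed the permutation invariant oracle as the way to find out. This oracle is the best estimator that knows the multiset of probabilities. It is also the benchmark of competitive distribution estimation and of compound decision theory. It is hard to analyze because its posterior probabilities are ratios of permanents. If each word is observed with a context, there is not even an order in which to sort.

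The oracle uses two facts: every symbol takes a value from a known list, and every entry of the list is used exactly once. A *separable* rule uses only the first. We ask how much the second is worth. Up to a constant factor in the risk, it is never worth more than doubling the data.

**Prior Work** The comparison of separable and permutation invariant rules goes back to Robbins (1951). Hannan and Robbins (1955) proved their asymptotic equivalence for two fixed laws. Greenshtein and Ritov (2009) treated squared error under conditions on likelihood ratios. Han and Niles-Weed (2024) and Liang and Han (2025) obtained sharper bounds through the overlap matrix that we use below. Han et al. (2025) bounded the gap by $\tilde O(n^{-2/3})$ for distribution estimation under KL loss, in the framework of Orlitsky and Suresh (2015). Under $L_1$ loss, Valiant and Valiant (2016) approach the oracle up to an additive $o(1)$.

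These comparisons are additive. They give no lower bound on the oracle risk once it falls below the additive term, which is where snapping gains the most. Section 6 shows that no general multiplicative comparison holds at equal sample sizes.

For Zipfian laws with $s>2$ and large alphabets, Jacobs et al. (2025) placed the minimax risk between $n^{-(s+1)/(s+2)}$ and $n^{-s/(s+2)+o(1)}$. Recovering the permutation itself is the feature matching problem. It has been studied under minimum separation conditions (Collier and Dalalyan, 2016) and for random Gaussian features (Dai et al., 2019; Kunisky and Niles-Weed, 2022).

**Our Contributions** Our main result is Theorem 4.1. For independent observations from any known laws, under any metric loss,
$$\tfrac1{10}\Phi(2n)\le \text{oracle risk at } n\le \Phi(n).$$
Here $\Phi$ is an explicit sum over pairs that involves no permutations, and it bounds the risk of a separable snapping rule. Neither sample size in this statement can be improved. As a consequence, any guarantee against the best separable rule is also a guarantee, up to a factor 10, against the oracle with half the data.

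Second, doubling is not needed for consistency. Theorem 4.2 shows that joint and separable decoding have the same first order sample size threshold. It covers $L_1$ estimation of every table under Poisson sampling. It also covers almost exact recovery of the permutation for arbitrary known laws.

Third, for Poisson counts without contexts, Theorem 4.3 determines the oracle's $L_1$ risk up to universal constants with no change of sample size. Sort and Snap attains it for every distribution.

Finally, Theorem 4.4 measures how random context profiles speed up the estimation of a Zipfian law with $s>2$.

## 2 NOTATION AND DEFINITIONS

There are $k$ *types*. Type $i$ has a known value $\theta_i$ in a separable metric space $(\Theta,\rho)$ and a known observation law $P_i^n$ at sample size $n$. Put $\rho_{ij}=\rho(\theta_i,\theta_j)$. An unknown permutation $\pi$ gives type $\pi(u)$ to *symbol* $u\in[k]$. We observe independent $X_u\sim P^n_{\pi(u)}$. We call this the *shuffled model*, and allow three kinds of sampling.

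- **I.i.d.:** $P_i^n$ is the law of $n$ independent draws from an arbitrary law $P_i$.
- **Gaussian:** $P_i^n=N(m_i,I/n)$, in any dimension.
- **Poisson:** $P_i^n$ has independent coordinates $\mathrm{Poi}(np_i(c))$, $c\in[D]$, where $p_i\in[0,\infty)^D$.

In each case an observation of size $n+n'$ is equivalent, by sufficiency, to independent observations of sizes $n$ and $n'$.

The loss is $\sum_u\rho(\hat\theta_u,\theta_{\pi(u)})^q$ with $q\ge1$. We take $q=1$ unless stated otherwise. Let $R(n)$ be the minimax risk over $\pi$, with randomized rules allowed. Shuffling the symbols before applying a rule makes its risk constant. Hence $R(n)$ is also the Bayes risk for uniform $\pi$, and it is the risk of the permutation invariant oracle. Let $S(n)$ be the least risk of a separable rule $\hat\theta_u=g(X_u)$. Both are nonincreasing in $n$.

A *table* is a Poisson model with $\sum_{i,c}p_i(c)=1$, values $\theta_i=p_i$, and $\rho=\|\cdot\|_1$ on $\mathbb R^D$. Thus we draw $\mathrm{Poi}(n)$ pairs (word, context) from a distribution known up to relabeling of the words, and we estimate it in $L_1$. Estimates need not sum to one. The case $D=1$ is the problem of Jacobs et al. (2025), with an arbitrary shape and a Poisson sample size.

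Let $f_i$ be the density of $P_i^n$ with respect to a common $\sigma$-finite measure, which we omit from integrals. Put $F=\sum_l f_l$ and $0/0=0$. Define
$$A_{ij}(n)=\int\frac{f_if_j}{F},\qquad B_{ij}(n)=\int\sqrt{f_if_j},\qquad \Phi(n)=\sum_{i,j}\rho_{ij}^q\,A_{ij}(n).$$
The overlap matrix $A$ is symmetric and doubly stochastic. The affinities satisfy $B_{ij}(\delta n)=B_{ij}(n)^\delta$. We drop the argument when it is $n$. The symbols $\lesssim$ and $\asymp$ hide positive constants.

## 3 SNAPPING ESTIMATORS

The ***Separable Snap*** estimator sends an observation $x$ to a known value $\theta_j$ that minimizes
$$\sum_i f_i(x)\,\rho_{ij}^q .$$
It may give the same value to several symbols. It is at least as good as drawing $j$ with probability $f_j(x)/F(x)$, and that rule has risk exactly $\Phi(n)$. The triangle inequality applied to two posterior draws, as in Cover and Hart (1967), gives the last step in
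$$R(n)\le S(n)\le \mathrm{Risk}(\text{Separable Snap})\le\Phi(n)\le 2^qS(n).\tag{1}$$

When $D=1$ we also consider ***Sort and Snap*** (SS), with ties among counts broken uniformly at random.

## 4 ERROR BOUNDS

We state all results here. Section 5 explains the ideas, and the appendices contain the full proofs.

**Theorem 4.1 (Twice the Data).** *In every shuffled model, for every metric $\rho$, every $q\ge1$ and every $n$,*
$$\frac{\Phi(2n)}{5\cdot2^q}\le R(n)\le\Phi(n).$$
*In particular, Separable Snap at sample size $2n$ has risk at most $5\cdot 2^qR(n)$.*

The constant does not depend on $k$, the laws or the dimension. The bound therefore remains informative when the risk is exponentially small.

**Threshold Bounds** When the goal is only a vanishing error, a small fraction of extra data is enough.

**Theorem 4.2 (Equal Thresholds).** *Let $0<\delta\le1$, with $\delta n$ an integer under i.i.d. sampling.*

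*(a) In any shuffled model, suppose $\Theta$ is a subset of a finite dimensional $\ell_1$ space and all $\rho_{ij}\le1$. Then*
$$\frac{\Phi((1+\delta)n)}{k}\le55\left(\frac{R(n)}k\right)^{\delta/20}.$$

*(b) For a universal $C$, every table satisfies $\Phi((1+\delta)n)\le C\,R(n)^{\delta/288}$.*

In (a), take $\Theta=\{e_1/2,\dots,e_k/2\}$ and $\theta_i=e_i/2$, so that the loss counts misidentified symbols. Then, for fixed $\delta$, almost exact matching at size $n$ implies almost exact matching one symbol at a time at size $(1+\delta)n$. In (b), both $k$ and $D$ may grow arbitrarily with $n$.

**Sort And Snap Bounds** Let $D=1$ and $p_1\ge\dots\ge p_k\ge0$. Let $Z_i$ be a $\mathrm{Poi}(np_i)$ variable plus an independent uniform on $[0,1]$. For $1\le m<k$ put
$$a_m(t)=\sum_{i\le m}\mathbb P(Z_i\le t),\qquad b_m(t)=\sum_{j>m}\mathbb P(Z_j>t).$$
These continuous monotone functions cross. Let $\sigma_m$ be their common value there, and define
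$$\Psi(n)=\sum_{m<k}(p_m-p_{m+1})(1+\sigma_m)\int(1\wedge b_m)\,d(1\wedge a_m).$$

**Theorem 4.3 (The Oracle Risk of Every Distribution).** *For every table with $D=1$ and every $n$,*
$$\tfrac18\Psi(n)\le R(n)\le\mathrm{Risk(SS)}\le\min\{2R(n),\,4\Psi(n)\}.$$

The comparison $\mathrm{Risk(SS)}\le2R(n)$ rests on a classical ranking argument (Eaton, 1967). The formula $\Psi$ is the new part.

**Theorem 4.4 (Zipfian Words with Contexts).** *Fix $s>2$, $D\ge1$ and $\beta>D/(2+sD)$. Let $k=\lfloor n^\beta\rfloor$ and $p_i=z_i\nu_i$, where $z_i=i^{-s}/\sum_{l\le k}l^{-s}$. Let the profiles $\nu_i$ be independent, uniform on the probability simplex over $[D]$, and known to the estimator. Then, averaging over the profiles,*
$$\mathbb E R(n)\asymp\mathbb E\Phi(n)\asymp n^{-\frac{1+(s-1)D}{2+sD}},$$
*with constants depending on $s$, $D$ and $\beta$.*

For $D=1$ the rate is $n^{-s/(s+2)}$, so the exponent in the upper bound of Jacobs et al. (2025) is the right one. As $D$ grows, the exponent increases toward $1-1/s$.

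**Fixed Sample Sizes** Let $R^{\rm fix}(n)\le1$ be the oracle risk for a table with exactly $n$ draws. It is nonincreasing, and $R(n)=\mathbb ER^{\rm fix}(N)$ for $N\sim\mathrm{Poi}(n)$. The Poisson lower tail bound and the inequality $\mathbb P(N\le n)\ge\frac12$ give, for $0<\delta\le1$,
$$R((1+\delta)n)-e^{-\delta^2n/4}\le R^{\rm fix}(n)\le2R(n).$$
So the rate in Theorem 4.4 also holds for $R^{\rm fix}$. Our purely multiplicative statements about tables are proved only for Poisson sampling.

## 5 PROOF SKETCHES

### 5.1 Why A Second Observation Suffices

Suppose types $i$ and $j$ produce observations $x$ and $y$. The oracle cannot rule out that they were exchanged if $f_i(x)f_j(y)$ is comparable to $f_j(x)f_i(y)$. A separable rule holding two observations $x,y$ of one symbol compares $f_i(x)f_i(y)$ with $f_j(x)f_j(y)$ instead. The first comparison depends on a difference of log likelihood ratios, and the second on their sum. Positive definiteness of $e^{-|t|}$ shows that the first is at least as ambiguous on average.

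The difficulty is to add these bounds over all pairs, since one symbol may be confusable with very many types. We let the two-observation posterior set a budget for each pair. Each symbol then takes part in a bounded expected number of exchanges. Independence and Jensen's inequality control the conflicts between them.

### 5.2 Why Thresholds Agree

Exchanges of pairs cannot prove Theorem 4.2, because the oracle's errors may come from long cycles. We reduce to classifying types into two classes, and split each posterior into large atoms and a diffuse part.

The observations in the diffuse part form nearly a Poisson process. A Poisson background offers no counting constraint to exploit, so confusions with it also defeat the oracle. Confusions between atoms involve short lists. If the oracle does well, the types on such a list are typically far apart, and $\delta n$ further samples separate them.

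## 6 EXAMPLES

These examples show which features of the theorems are necessary.

**Example 1: The factor 2 is optimal.** Take the table with rows $(\frac12,0)$ and $(0,\frac12)$. A separable rule is uncertain when its own row of counts is empty. The oracle is uncertain only when both rows are empty. Hence $S(n)=e^{-n/2}$ and $R(n)=e^{-n}=S(2n)$. So $S(cn)/R(n)\to\infty$ for every $c<2$.

**Example 2: Some extra data is needed even for consistency.** Let type $i$ produce the unordered pair $\{i,\phi(i)\}$, with $\phi(i)$ uniform on $[k]\setminus\{i\}$, and count misidentified symbols. Then $S(1)=k/2$. The oracle can repeatedly find a type that occurs in only one remaining pair, match the two, and delete both. Only the cyclic points of the random map $\phi$ remain. Their expected number is $O(\sqrt k)$, so $R(1)=O(\sqrt k)$.

**Example 3: The upper bound needs sample size $n$.** Take Gaussian means $m_i=e_i\in\mathbb R^k$ and count misidentified symbols. The best separable rule picks the largest coordinate. So $S(a\log k)/k$ tends to 1 for $a<2$ and to 0 for $a>2$. Given $c>1$, take $n=a\log k$ with $2/c<a<2$. Theorem 4.2(a) keeps $R(n)/k$ away from zero, while $\Phi(cn)/k\to0$.

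**Example 4: Asymmetric losses fail.** Let $P_1$ be the point mass at 0, and let $P_2$ give mass $\epsilon$ to 0 and $1-\epsilon$ to 1. Charge 1 for misidentifying type 1 and $\epsilon^{-r}$ for misidentifying type 2. Then $S(r)=1$ and $R(1)\le\epsilon$. No fixed multiple of the data suffices for all such losses.

## 7 DISCUSSION AND OPEN PROBLEMS

Theorem 4.1 reduces the study of the oracle to a problem about a single symbol. Whenever doubling $n$ changes $\Phi$ by a bounded factor, it gives the exact order of the minimax risk. In this sense the polynomial gains of Sort and Snap come from snapping, and sorting contributes at most a factor 2 in sample size.

Several questions remain. For $D>1$ we locate $R(n)$ between two sample sizes, but we have no analogue of $\Psi$. We have not optimized the constants. In particular: *is $S(2n)\le R(n)$ always true under squared error?* All our results assume that the multiset is known and that contexts keep their labels. If one permutation relabels both words and contexts, the problem becomes graph matching and our upper bounds do not apply.

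## A PROOF OF THEOREM 4.1

### A.1 A lower bound from exchanges

Jacobs et al. (2025) obtain their lower bounds from one transposition, and Kunisky and Niles-Weed (2022) count disjoint transpositions. The next lemma uses all of them, with weights that depend on the data. For $i\ne j$ let
$$\kappa_{ij}(x)=\int\min\{f_i(x)f_j(y),\,f_j(x)f_i(y)\}\,dy .$$

**Lemma A.1.** *Let $b\ge0$, and let $v_{ij}=v_{ji}$, $i\ne j$, be measurable functions with*
$$0\le v_{ij}\le\kappa_{ij},\qquad\sum_{j\ne i}v_{ij}\le b f_i .$$
*Then*
$$R(n)\ge\frac1{2^q(1+2b)}\sum_{i\ne j}\rho_{ij}^q\int v_{ij}.$$

*Proof.* Let $\pi$ be uniform. Fix a rule and condition on its internal randomness. Describe the outcome by $\omega=(Y_i,u_i)_{i\le k}$, where $u_i=\pi^{-1}(i)$ and $Y_i=X_{u_i}$. Its density is $\varphi(\omega)=\prod_lf_l(Y_l)/k!$. Write $g_i(\omega)=\hat\theta_{u_i}$ for the estimate at the symbol of type $i$.

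Let $T_{ij}$ exchange the pairs $(Y_i,u_i)$ and $(Y_j,u_j)$. It preserves the reference measure and leaves the data $X$ unchanged. Therefore $g_j(T_{ij}\omega)=g_i(\omega)$.

Define
$$w_{ij}(x,y)=\frac{v_{ij}(x)}{\kappa_{ij}(x)}\min\{f_i(x)f_j(y),f_j(x)f_i(y)\},\qquad c_{ij}(x,y)=\frac{w_{ij}(x,y)}{f_i(x)f_j(y)}.$$
Then $w_{ij}=w_{ji}$, $\int w_{ij}(x,y)\,dy=v_{ij}(x)$ and $0\le c_{ij}\le1$. Put
$$U_{ij}=\sum_{l\notin\{i,j\}}\big[c_{il}(Y_i,Y_l)+c_{jl}(Y_i,Y_l)\big],\qquad t_{ij}=\frac{c_{ij}(Y_i,Y_j)}{1+U_{ij}}.$$
Both terms of $U_{ij}$ have first argument $Y_i$. The weights $t_{ij}$ have three properties.

*They sum to at most one.* Since $c_{ij}\le1$, we have $1+U_{ij}\ge\sum_{l\ne i}c_{il}(Y_i,Y_l)$. Hence $\sum_{j\ne i}t_{ij}\le1$.

*They are reversible.* In $T_{ij}\omega$, type $j$ holds the observation $Y_i$, so $U_{ji}(T_{ij}\omega)=U_{ij}(\omega)$. Consequently
$$\varphi(\omega)t_{ij}(\omega)=\frac{w_{ij}(Y_i,Y_j)\prod_{l\ne i,j}f_l(Y_l)}{k!\,(1+U_{ij}(\omega))}=\varphi(T_{ij}\omega)\,t_{ji}(T_{ij}\omega).$$
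A change of variables gives $\mathbb E[t_{ji}\,\rho(g_j,\theta_j)^q]=\mathbb E[t_{ij}\,\rho(g_i,\theta_j)^q]$.

*They are large on average.* For each $x$ we have $\mathbb E\,c_{il}(x,Y_l)=v_{il}(x)/f_i(x)$, and likewise with $j$ in place of $i$. By independence, $\mathbb E[U_{ij}\mid Y_i,Y_j]\le2b$. Jensen's inequality gives
$$\mathbb E\,t_{ij}\ge\frac{\mathbb E\,c_{ij}(Y_i,Y_j)}{1+2b}=\frac{\int v_{ij}}{1+2b}.$$

By the first two properties, the risk is at least
$$\sum_{i\ne j}\mathbb E\big[t_{ij}\,\rho(g_i,\theta_i)^q\big]=\frac12\sum_{i\ne j}\mathbb E\Big[t_{ij}\big(\rho(g_i,\theta_i)^q+\rho(g_i,\theta_j)^q\big)\Big]\ge2^{-q}\sum_{i\ne j}\rho_{ij}^q\,\mathbb E\,t_{ij}.$$
The third property finishes the proof. □

**Corollary A.2.** *Let $q=1$, and let $\alpha_{ij}=\alpha_{ji}\ge0$ satisfy $\sum_{j\ne i}\alpha_{ij}\le1$. Then*
$$R(n)\ge\frac1{12}\sum_{i\ne j}\alpha_{ij}\,\rho_{ij}B_{ij}^4 .$$

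*Proof.* Since $\kappa_{ij}\le f_i$, Lemma A.1 applies with $v_{ij}=\alpha_{ij}\kappa_{ij}$ and $b=1$. Le Cam's inequality $\int\min(f,g)\ge\frac12(\int\sqrt{fg})^2$, applied to $f_i\otimes f_j$ and $f_j\otimes f_i$, gives $\int\kappa_{ij}\ge B_{ij}^4/2$. □

### A.2 Exchanging is at least as ambiguous as repeating

The next lemma is a relative of the inequality $\mathbb E|V-V'|\le\mathbb E|V+V'|$ for i.i.d. variables (Buja et al., 1994).

**Lemma A.3.** *For probability densities $f,g$ and any measurable set $E$,*
$$\iint_{E\times E}\min\{f(x)f(y),g(x)g(y)\}\le\iint_{E\times E}\min\{f(x)g(y),g(x)f(y)\}.$$

*Proof.* Both integrands vanish unless $fg>0$ at both points. On that set put $\ell=\frac12\log(f/g)$, and let $\mathsf m$ be the finite measure with density $\sqrt{fg}\,\mathbb 1_E$. The left side is $\iint e^{-|\ell(x)+\ell(y)|}d\mathsf m\,d\mathsf m$, and the right side is $\iint e^{-|\ell(x)-\ell(y)|}d\mathsf m\,d\mathsf m$. For a standard Cauchy variable $\xi$ we have $e^{-|t|}=\mathbb E\cos\xi t$. So the right side minus the left equals
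$$2\,\mathbb E\Big(\int\sin(\xi\ell)\,d\mathsf m\Big)^2\ge0.\qquad\square$$

### A.3 Choice of the weights

*Proof of Theorem 4.1.* The upper bound is (1). For the lower bound put
$$W_{ij}(x,y)=\frac{f_i(x)f_i(y)f_j(x)f_j(y)}{\sum_lf_l(x)f_l(y)},\qquad \bar W_{ij}(x)=\int W_{ij}(x,y)\,dy.$$
Then $\iint W_{ij}=A_{ij}(2n)$ and $\sum_j\bar W_{ij}=f_i$. So $v_{ij}=\min\{2\bar W_{ij},\kappa_{ij}\}$ satisfies the conditions of Lemma A.1 with $b=2$.

Fix $i\ne j$ and let $E=\{\kappa_{ij}<2\bar W_{ij}\}$. Since $W_{ij}$ is symmetric in $(x,y)$,
$$\int_{E^c}v_{ij}=2\int_{E^c}\bar W_{ij}\ge\iint_{(E\times E)^c}W_{ij}.$$
Also $W_{ij}(x,y)\le\min\{f_i(x)f_i(y),f_j(x)f_j(y)\}$. Lemma A.3 therefore gives
$$\int_Ev_{ij}=\int_E\kappa_{ij}\ge\iint_{E\times E}\min\{f_i(x)f_j(y),f_j(x)f_i(y)\}\ge\iint_{E\times E}W_{ij}.$$
Adding the two bounds yields $\int v_{ij}\ge A_{ij}(2n)$. Lemma A.1 now gives $R(n)\ge\Phi(2n)/(5\cdot2^q)$. □

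## B PROOF OF THEOREM 4.2

### B.1 Diffuse observations are nearly Poisson

The following lemma uses the random order argument of Radhakrishnan (1997), in the weighted form of Anari and Rezaei (2019).

**Lemma B.1.** *Let $h_j\ge0$ be at most $k$ functions with $\epsilon_j=\int h_j\le1$, and put $\lambda=\sum_jh_j$. Independently, index $j$ is active with probability $\epsilon_j$, and then produces a point $Y_j$ with density $g_j=h_j/\epsilon_j$. Let $V$ be the active set and $\Xi$ the unlabeled collection of points. Let $\Pi_\lambda$ be the law of a Poisson process with intensity $\lambda$. Then*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\Xi\mid V)\,\|\,\Pi_\lambda\big)\le2\Big(k\int\sum_j\frac{h_j^2}{\lambda}\Big)^{1/2}.$$

*Proof.* Give the indices independent uniform marks $\zeta_j\in[0,1]$. List the points as $x_1,x_2,\dots$ in decreasing order of mark, and let $\pi(u)$ be the owner of $x_u$. Given $V$, the likelihood ratio of $\Xi$ against $\Pi_\lambda$ is
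$$L=e^{\int\lambda}\sum_{\pi'}\prod_u\frac{g_{\pi'(u)}(x_u)}{\lambda(x_u)}=\frac{e^{\int\lambda}}{\mathbb P(\pi\mid x,V)}\prod_u\frac{g_{\pi(u)}(x_u)}{\lambda(x_u)},$$
where $\pi'$ ranges over bijections onto $V$.

Let $G_u$ be the sum of $g_l(x_u)$ over $l\in V\setminus\{\pi(1),\dots,\pi(u-1)\}$. Then $Q(\pi)=\prod_ug_{\pi(u)}(x_u)/G_u$ has total mass at most one over bijections. Hence $\mathbb E\log[Q(\pi)/\mathbb P(\pi\mid x,V)]\le0$, and
$$\mathbb E\log L\le\int\lambda+\mathbb E\sum_u\log\frac{G_u}{\lambda(x_u)}.$$

Condition on $j$ being active with $Y_j=x$ and $\zeta_j=\zeta$. The sum $G_u$ at its position has mean at most $g_j(x)+\zeta\lambda(x)$. Apply Jensen's inequality and use $\int_0^1\log\zeta\,d\zeta=-1$ and $\log(1+y)\le\sqrt y$. This gives
$$\mathbb E\log L\le\sum_j\int h_j\int_0^1\log\Big(1+\frac{g_j}{\zeta\lambda}\Big)d\zeta\le2\sum_j\int\sqrt{g_j}\,\frac{h_j}{\sqrt\lambda}.$$
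Cauchy–Schwarz and $\sum_j\int g_j\le k$ finish the proof. □

### B.2 Two classes

Partition the types into classes $I_0$ and $I_1$. Let $R_{\rm cut}$, $S_{\rm cut}$ and $\Phi_{\rm cut}$ refer to the loss that counts misclassified symbols, and put $\varepsilon=R_{\rm cut}(n)/k\le1$. For $\tau>0$, split each density into a diffuse part $h_i=f_i\mathbb 1\{f_i\le\tau F\}$ and an atomic part $f_i-h_i$.

**Lemma B.2.** *Let $F_0=\sum_{i\in I_0}f_i$ and $\lambda=\sum_{j\in I_1}h_j$. Then*
$$\frac1k\int\min(F_0,\lambda)\le\sqrt{7(\varepsilon+2\sqrt\tau)} .$$

*Proof.* Fix a classifier, and extend it arbitrarily to lists whose length is not $k$. Let Err be its number of errors on a uniformly shuffled list. Call $j\in I_1$ active if $f_j(Y_j)\le\tau F(Y_j)$.

Let $\mathbb P$ be the true law. Let $\mathbb Q$ replace the active observations by an independent Poisson process of class 1 points with intensity $\lambda$. Given the active set, the active observations are independent of all others. Also $\sum_{j\in I_1}h_j^2\le\tau F\lambda$ and $\int F=k$. So Lemma B.1 gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le2k\sqrt\tau$.

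We now work under $\mathbb Q$. Put $\alpha=\min(1,\lambda/F_0)$ and $\eta_i=\int f_i\alpha\le1$ for $i\in I_0$. Mark type $i\in I_0$ with probability $\alpha(Y_i)$. Give each Poisson point $x$ the tag $i$ with probability $f_i(x)\alpha(x)/\lambda(x)$, and no tag with the remaining probability. The tagged points form independent Poisson processes with intensities $f_i\alpha$.

Call $i$ *hidden* if it is marked and some point has tag $i$. These events are independent, with probabilities $\eta_i(1-e^{-\eta_i})\ge\eta_i^2/2$. For hidden $i$, the group formed by $Y_i$ and the points tagged $i$ is i.i.d. with density $f_i\alpha/\eta_i$, given its size.

Reveal everything except which member of each such group is $Y_i$. These unknowns are independent and uniform, and the output of the classifier is now fixed. The output is correct on a whole group for at most one value of its unknown. So the groups contain errors independently, each with probability at least $\frac12$. Therefore
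$$\mathbb E_{\mathbb Q}\,e^{-\rm Err}\le\prod_{i\in I_0}\Big(1-\frac{1-e^{-1}}4\eta_i^2\Big)\le\exp\Big(-\frac17\sum_i\eta_i^2\Big).$$
The Donsker–Varadhan inequality gives
$$\mathbb E_{\mathbb P}\,\mathrm{Err}\ge-\log\mathbb E_{\mathbb Q}e^{-\rm Err}-\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac1{7k}\Big(\sum_i\eta_i\Big)^2-2k\sqrt\tau.$$
Finally $\sum_i\eta_i=\int\min(F_0,\lambda)$. Minimizing over classifiers proves the claim. □

**Lemma B.3.** $S_{\rm cut}((1+\delta)n)\le11\,k\,\varepsilon^{\delta/20}$.

*Proof.* Let $f_i'$ be the densities at size $\delta n$. The separable Bayes risk is
$$S_{\rm cut}((1+\delta)n)=\iint\min\Big\{\sum_{i\in I_0}f_i(x)f_i'(y),\ \sum_{j\in I_1}f_j(x)f_j'(y)\Big\}.$$
The minimum is subadditive in each argument. We bound it by three terms: class 0 against the diffuse part of class 1, the same with the classes exchanged, and atomic part against atomic part. After integrating out $y$, Lemma B.2 bounds each of the first two.

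Where both atomic parts are nonzero, $\sqrt{f_if_j}\le f_if_j/(\tau F)$. So the third term is at most
$$\frac1\tau\sum_{i\in I_0,\,j\in I_1}A_{ij}B_{ij}^\delta .$$
Corollary A.2 with $\alpha_{ij}=A_{ij}$ gives $\sum_{I_0\times I_1}A_{ij}B_{ij}^4\le6k\varepsilon$. The weights $A_{ij}/k$ sum to at most one, so Jensen's inequality gives $\sum_{I_0\times I_1}A_{ij}B_{ij}^\delta\le k(6\varepsilon)^{\delta/4}$. Altogether,
$$\frac{S_{\rm cut}((1+\delta)n)}k\le2\sqrt{7(\varepsilon+2\sqrt\tau)}+\frac{(6\varepsilon)^{\delta/4}}\tau .$$
Take $\tau=\varepsilon^{\delta/5}$ and use $2\sqrt{21}+6^{1/4}<11$. If $\varepsilon=0$, let $\tau\to0$. □

### B.3 Proof of part (a)

Write $t=(1+\delta)n$. Place an independent rate one Poisson process on each coordinate axis. Let $\chi(\theta)$ be the parity of the total number of points between $0$ and $\theta(c)$, summed over coordinates $c$. Two values at $\ell_1$ distance $d$ have different parities with probability $(1-e^{-2d})/2$. This is always at most $d$, and it is at least $2d/5$ when $d\le1$.

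Classify the types by $\chi(\theta_i)$. Applying $\chi$ to the output of any estimator shows $\mathbb ER_{\rm cut}(n)\le R(n)$. By (1), Lemma B.3 and Jensen's inequality,
$$\Phi(t)\le\tfrac52\,\mathbb E\Phi_{\rm cut}(t)\le5\,\mathbb ES_{\rm cut}(t)\le55\,k\,(R(n)/k)^{\delta/20}.\qquad\square$$

### B.4 Proof of part (b)

Write $R=R(n)$, $t=(1+\delta)n$ and $z_i=\|p_i\|_1$. A superscript $G$ denotes the model containing only the types in $G$. Deleting types shrinks $F$, so
$$\sum_{i,j\in G}\rho_{ij}A_{ij}(t)\le\Phi^G(t).$$
For disjoint groups we have $\sum_GR^G(n)\le R$, because revealing the group of each symbol can only help. Fix $K\ge8$. Every pair of types falls under one of three cases.

*Case 1: positive masses within a factor 2.* The pair lies in some $G_l=\{i:2^{l-2}<z_i\le2^l\}$, which has diameter at most $2^{l+1}$. Put $w_l=2^{l+1}|G_l|$. The groups with even $l$ are disjoint, as are those with odd $l$. So $\sum_lw_l\le16$ and $\sum_lR^{G_l}(n)\le2R$. Let $\gamma=\delta/20$. Part (a), after rescaling, and Hölder's inequality give
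$$\sum_l\Phi^{G_l}(t)\le55\sum_lw_l^{1-\gamma}R^{G_l}(n)^\gamma\lesssim R^\gamma .$$

*Case 2: both types lie in $G=\{i:tz_i\le K\}$.* At size $n$, each of these types produces the zero vector with probability at least $e^{-K}$. Hence $\kappa_{ij}\ge e^{-K}\min(f_i,f_j)$. Apply Lemma A.1 within $G$, with $v_{ij}=e^{-K}f_if_j/\sum_{l\in G}f_l$ and $b=1$. It gives $\Phi^G(n)\le6e^KR$. Thus
$$\Phi^G(t)\le2S^G(t)\le2S^G(n)\le12e^KR.$$

*Case 3: $z_i>2z_j$ and $tz_i>K$, or the reverse.* Let $|x|$ be the total count in $x$. Put $y_l=\max(tz_l,K)/4$ and
$$d_l(x)=\big||x|/t-z_l\big|\cdot\mathbb 1\big\{\big||x|-tz_l\big|\ge y_l\big\}.$$
For every $x$, one of $tz_i$ and $tz_j$ is at distance at least $tz_i/4\ge\max(y_i,y_j)$ from $|x|$. Since $\rho_{ij}\le\frac32z_i$, we get $\rho_{ij}\le6(d_i(x)+d_j(x))$. Insert this in the integral defining $A_{ij}(t)$. These pairs then contribute at most $12\sum_l\mathbb E\,d_l(Y_l)$, where $Y_l\sim P_l^t$.

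For $N\sim\mathrm{Poi}(\mu)$ and integer $m$,
$$\mathbb E(N-\mu)\mathbb 1\{N\ge m\}=\mu\,\mathbb P(N=m-1),\qquad\mathbb E(\mu-N)\mathbb 1\{N\le m\}=\mu\,\mathbb P(N=m).$$
Take $\mu=tz_l\le4y_l$ and note that $y_l\ge2$. Bernstein's inequality gives
$$\mathbb E\,d_l(Y_l)\le z_l\,\mathbb P(|N-\mu|\ge y_l/2)\le2z_le^{-y_l/36}\le2z_le^{-K/144}.$$

The three cases yield $\Phi(t)\lesssim R^{\delta/20}+e^KR+e^{-K/144}$. If $0<R\le e^{-16}$, take $K=\frac12\log(1/R)$. If $R=0$, let $K\to\infty$. Otherwise use $\Phi(t)\le\sum_{i,j}(z_i+z_j)A_{ij}(t)=2$. □

## C PROOF OF THEOREM 4.3

**Comparison with the oracle.** For uniform $\pi$, the posterior is proportional to $\prod_up_{\pi(u)}^{X_u}$, with $0^0=1$. Suppose $X_u\ge X_v$. Exchanging the types of $u$ and $v$ shows that, for every $t$,
$$\mathbb P(p_{\pi(u)}>t\ge p_{\pi(v)}\mid X)\ge\mathbb P(p_{\pi(v)}>t\ge p_{\pi(u)}\mid X).$$
So the smallest posterior medians satisfy $g_u\ge g_v$. The Bayes estimate $g$ is therefore ordered like the SS estimate $\hat p$.

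Among rearrangements of $p$, one that is ordered like $g$ is closest to $g$ in $L_1$. Hence $\|\hat p-g\|_1\le\|p_\pi-g\|_1$, and $\|\hat p-p_\pi\|_1\le2\|g-p_\pi\|_1$. The risk of SS does not depend on $\pi$, so $R(n)\le\mathrm{Risk(SS)}\le2R(n)$.

**Decomposition over ranks.** Take $\pi$ to be the identity. SS sorts independent copies of the variables $Z_i$. Let $M_m$ count the types $i\le m$ that are not ranked in the top $m$. Writing each difference of probabilities as a sum of consecutive gaps gives
$$\mathrm{Risk(SS)}=2\sum_{m<k}(p_m-p_{m+1})\,\mathbb EM_m.\tag{2}$$

Fix $m$ and drop it from the notation. Choose $t^*$ with $a(t^*)=b(t^*)=\sigma$, and put
$$N^-=\#\{i\le m:Z_i\le t^*\},\qquad N^+=\#\{j>m:Z_j>t^*\}.$$
The set $\{l:Z_l>t^*\}$ either contains the empirical top $m$ or is contained in it. In both cases $\min(N^-,N^+)\le M\le\max(N^-,N^+)$.

**The probability of an error.** Let $L=\min_{i\le m}Z_i$ and $H=\max_{j>m}Z_j$. Put $P=\mathbb P(M\ge1)=\mathbb P(L<H)$, and let $c_0=1-e^{-1}$. By independence,
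$$c_0(1\wedge a(t))\le\mathbb P(L\le t)\le1\wedge a(t),\qquad c_0(1\wedge b(t))\le\mathbb P(H>t)\le1\wedge b(t).$$
Start from $P=\int\mathbb P(H>t)\,d\mathbb P(L\le t)$. Apply the second pair of bounds, integrate by parts, and apply the first pair. With $I=\int(1\wedge b)\,d(1\wedge a)$, this gives $c_0^2I\le P\le I$.

**The number of errors.** Condition on $L$, $H$ and the indices attaining them. The other $Z_i$ with $i\le m$ are conditioned to exceed $L$, which cannot raise their chance of being at most $t^*$. The symmetric statement holds for $j>m$. The conditional mean of $\max(N^-,N^+)$ is thus at most $1+2\sigma$, and $\mathbb EM\le(1+2\sigma)P$.

If $\sigma\le2$, then $\mathbb EM\ge P\ge(1+\sigma)P/3$. If $\sigma>2$, we use that $N^-$ and $N^+$ are independent with mean $\sigma$ and variance at most $\sigma$:
$$\mathbb EM\ge\sigma-\tfrac12\mathbb E|N^--N^+|\ge\sigma-\sqrt{\sigma/2}\ge\sigma/2\ge(1+\sigma)/3 .$$
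So $\frac{c_0^2}3(1+\sigma)I\le\mathbb EM\le2(1+\sigma)I$. By (2), $\frac{2c_0^2}3\Psi\le\mathrm{Risk(SS)}\le4\Psi$. Since $R(n)\ge\mathrm{Risk(SS)}/2$ and $c_0^2/3>1/8$, the theorem follows. □

## D PROOF OF THEOREM 4.4

Let $r_i=\sqrt{nz_i}$, $\omega_i=\sqrt{\nu_i}$ and $u_i=r_i\omega_i$, with square roots taken entrywise. Here $|\cdot|$ is the Euclidean norm. For $D\ge2$, the unit vector $\omega_i$ has a bounded density on the sphere. For $D=1$ it equals 1, and the angular estimates below are trivial. We have
$$B_{ij}=e^{-|u_i-u_j|^2/2},\qquad|u_i-u_j|^2=(r_i-r_j)^2+r_ir_j|\omega_i-\omega_j|^2,$$
and, by Cauchy–Schwarz,
$$|z_i-z_j|\le\rho_{ij}\le(r_i+r_j)|u_i-u_j|/n .$$
Put $J=\lceil n^{D/(2+sD)}\rceil$. Then $r_J^D\asymp J$, and $2J\le k$ for large $n$. The claimed rate has the order of $Jr_J/n$.

**Upper bound.** For pairs with $i,j>J$, insert $\rho_{ij}\le\|p_i-x/n\|_1+\|p_j-x/n\|_1$ in the integral defining $A_{ij}$. Since $s>2$, these pairs contribute at most
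$$2\sum_{i>J}\mathbb E\|Y_i/n-p_i\|_1\le2\sum_{i>J}\sqrt{Dz_i/n}\lesssim Jr_J/n .$$

For the other pairs take $i\le J$ and $j>i$, and use $A_{ij}\le B_{ij}$. If $j>2i$, then $|u_i-u_j|\gtrsim r_J$. Such pairs contribute $O(kJe^{-cr_J^2})$ for some $c>0$, which is smaller than every power of $n$.

If $i<j\le2i$, then $r_j\asymp r_i$ and $r_i-r_j\gtrsim r_i(j-i)/i$. Also $\rho_{ij}B_{ij}\lesssim(r_i/n)e^{-|u_i-u_j|^2/4}$. The angular factor of this exponential has mean $O(r_i^{1-D})$. The radial factors sum over $j$ to $O(i/r_i)$. These pairs therefore contribute, in expectation,
$$\lesssim\frac1n\sum_{i\le J}i\,r_i^{1-D}\le\frac{J^2r_J^{1-D}}n\asymp\frac{Jr_J}n .$$
Hence $\mathbb E\Phi(n)\lesssim Jr_J/n$.

**Lower bound.** Let $h=\lceil J/r_J\rceil$. Then $h\asymp J/r_J\asymp r_J^{D-1}$ and $h=o(J)$. Join $i,j\in[J,2J]$ by an edge if $h\le|i-j|\le2h$ and $|\omega_i-\omega_j|\le1/r_J$. On an edge, $|u_i-u_j|\lesssim1$, so $B_{ij}\gtrsim1$. Also $\rho_{ij}\ge|z_i-z_j|\gtrsim z_Jh/J\asymp r_J/n$.

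Partition the sphere into $O(r_J^{D-1})$ cells of diameter at most $1/r_J$. By Cauchy–Schwarz, $\omega_i$ and $\omega_j$ share a cell with probability $\gtrsim r_J^{1-D}$. The expected number of edges is thus $\gtrsim Jh\,r_J^{1-D}\asymp J$. Given $\omega_i$ and $\omega_j$, the bounded density shows that $\deg i+\deg j$ has mean $O(1+hr_J^{1-D})=O(1)$.

Put $\alpha_{ij}=1/(\deg i+\deg j)$ on edges and $\alpha_{ij}=0$ elsewhere. The row sums are at most one, and Jensen's inequality gives $\mathbb E\sum_{i\ne j}\alpha_{ij}\gtrsim J$. Corollary A.2 yields $\mathbb ER(n)\gtrsim Jr_J/n$. Together with $R(n)\le\Phi(n)$, this proves the theorem. □
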